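# A Sharp Collapse Threshold for the Optimal Neighborhood Kernel in Multiple Kernel Clustering with Adaptive Local Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Optimal neighborhood multiple kernel clustering with adaptive local kernels (ON-ALK) learns a kernel $J$ near a combination of base kernels. The distance between the two is itself learned, under a penalty of weight $\rho$. We ask when $J$ retains any substantial part of that combination. For $n$ independent samples, we prove that the answer changes sharply at $n\rho=1/\Lambda$, where $\Lambda$ has an exact variational formula in terms of the sample neighborhoods. Above the threshold, $\|J\|_F$ has order $n$. Below it, if the neighborhoods have dimension greater than one, every global minimizer has $\|J\|_F=\mathcal O(1)$, and $J$ concentrates on a bounded number of samples. When $n\rho$ is a sufficiently small constant, all remaining samples receive the same label, even if the true clusters are arbitrarily far apart. We also give a computable two-sided bound on $\|J\|_F$ for every dataset. On the sphere in $\mathbb R^d$ the critical value of $n\rho$ is asymptotic to $d/4$, while on the circle it has order $1/\ln n$.

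**Index Terms**—Multiple kernel clustering, Local kernel alignment, Optimal neighborhood kernel, Phase transition.

## 1 Introduction

Multiple kernel clustering (MKC) learns a partition together with a combination of base kernels [2]. Two refinements are widely used. The first aligns the kernel with the partition only within the neighborhood of each sample [3], [4]. The second allows the learned kernel to leave the set of combinations [5], [6]. The ON-ALK model of Liu et al. [1] joins the two. It defines sample neighborhoods by a similarity threshold, and it lets the optimization decide how far the learned kernel moves.

The closest theoretical results fall into two categories. Those in the first establish consistency. Liang et al. prove convergence of the weights learned by SimpleMKKM [7], and Lin et al. prove exact recovery for multi-kernel spectral clustering with prescribed weights [8]. The generalization analysis in [1] likewise concerns kernel combinations, and its function class does not involve the neighborhood kernel.

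Results in the second category identify degenerate solutions. Von Luxburg et al. show that unnormalized graph Laplacians can have spike-like eigenvectors [9]. Nadler et al. find spikes in Laplacian semi-supervised learning in dimension two and above [10]. Marin et al. explain why kernel clustering can isolate density modes [11]. In all three, the kernel is fixed in advance.

To our knowledge, no earlier result determines *how much of the given kernel survives in the ON-ALK solution*. We show that the answer can be almost nothing, and we locate the exact point at which this happens. The collapse requires both refinements and does not occur with either one alone. Our contributions are as follows:

- For every dataset, we bound the norm of the learned kernel from both sides using $n$ explicit eigenvalue problems (Theorem 1).
- We find the exact critical value of $n\rho$, with no smoothness or eigengap assumption (Theorem 2).
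- Under a dimension condition, we prove that the learned kernel condenses onto $\mathcal O(1)$ samples throughout the subcritical range. For small $n\rho$, the final partition is trivial (Theorem 3).
- We evaluate the threshold on high-dimensional spheres, show that the dimension condition is sharp, and verify it for Gaussian kernels.

Section 2 recalls the model, and Section 3 reduces it to a problem about subspaces. Section 4 states the threshold theorems, which are proved in the appendices. Section 5 gives examples, Section 6 discusses the scope of the results, and Section 7 concludes.

## 2 Related work

This section recalls the two ingredients of the model. We write $\|\cdot\|$ for the Hilbert space or operator norm, $\odot$ for the entrywise product, and $\langle X,Y\rangle=\mathrm{Tr}(X^\top Y)$. For symmetric $X$, the matrix $[X]_+$ is obtained by replacing the negative eigenvalues by zero.

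### 2.1 Localized multiple kernel k-means

Let $K_1,\dots,K_m\succeq0$ be $n\times n$ matrices with unit diagonal. Put $K_\beta=\sum_p\beta_pK_p$ for $\beta$ in the probability simplex. Given $\zeta\le1$, the neighborhoods of [1] are computed from the average kernel:

$$\Omega^{(i)}=\Big\{j:\ \tfrac1m\textstyle\sum_p(K_p)_{ij}\ge\zeta\Big\}.$$

Let $A^{(i)}$ be the diagonal indicator matrix of $\Omega^{(i)}$. Put $W_{jl}=|\Omega^{(j)}\cap\Omega^{(l)}|/n$, and let $D$ be the diagonal part of $W$. For $k<n$ and $H\in\mathbb R^{n\times k}$ with $H^\top H=I_k$, define

$$L_H=\frac1n\sum_{i=1}^nA^{(i)}(I-HH^\top)A^{(i)}=D-W\odot HH^\top. \tag{1}$$

Then $0\preceq L_H\preceq I$, and the average local clustering loss of a kernel $J$ is $\langle J,L_H\rangle$. The local regularizer of the weights is $\beta^\top M\beta$, where $M_{pq}=\sum_{j,l}W_{jl}(K_p)_{jl}(K_q)_{jl}$.

### 2.2 Optimal neighborhood kernel

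In this notation, the ON-ALK objective [1, Eq. (18)] is

$$F(H,\beta,J)=\langle J,L_H\rangle+\beta^\top M\beta+\frac\rho2\|J-K_\beta\|_F^2,\qquad J\succeq0, \tag{2}$$

with $\rho>0$. Labels are obtained by applying $k$-means to the rows of $H$. Throughout, a *minimizer* is a global minimizer of Eq. (2).

## 3 The Reduced Problem

In this section we eliminate $J$, replace $H$ by a subspace, and derive a computable bound. We fix $\beta$ and write $K=K_\beta$, with $K_{jl}=\langle\phi_j,\phi_l\rangle$ for unit vectors $\phi_j$.

### 3.1 Eliminating the neighborhood kernel

The size of the learned kernel is controlled by

$$\lambda_*=\max_H\lambda_{\max}(K-L_H/\rho),\qquad R=k+\rho\,\mathrm{Tr}(D^{-1}).$$

The number $\lambda_*$ is nondecreasing in $\rho$. Taking a coordinate vector as a column of $H$ shows that $\lambda_*\ge1$.

**Proposition 1.** *For fixed $H$ and $\beta$, the optimal $J$ is $J_H=[K-L_H/\rho]_+$. It satisfies $\mathrm{rank}\,J_H\le R$ and $\|J_H-K\|\le1/\rho$. Every minimizer satisfies*

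$$\lambda_*\le\|J\|_F\le\min\big\{\sqrt R\,\lambda_*,\ \sqrt{n\lambda_*}\big\}. \tag{3}$$

*Proof.* Let $B=K-L_H/\rho$. Completing the square gives $J_H=[B]_+$ and

$$F(H,\beta,J_H)=\beta^\top M\beta+\tfrac\rho2\big(\|K\|_F^2-\|J_H\|_F^2\big). \tag{4}$$

Both $[-B]_+$ and $L_H/\rho$ lie between $0$ and $I/\rho$. Their difference $J_H-K$ therefore has norm at most $1/\rho$.

The matrix $B$ is congruent to $X-I$, where $X=D^{-1/2}(\rho K+W\odot HH^\top)D^{-1/2}\succeq0$ has trace $R$. Hence $B$ has at most $R$ positive eigenvalues. Since $B\preceq K$, we also have $\mathrm{Tr}\,J_H\le n$. Together with $\|J_H\|\le\lambda_*$, these facts give the upper bounds in Eq. (3).

By Eq. (4), an optimal $H$ maximizes $\|J_H\|_F$, which gives the lower bound. ∎

### 3.2 From partitions to subspaces

Let $\psi_j$ be the indicator of $\Omega^{(j)}$, viewed in $L^2$ of the uniform probability on $\{1,\dots,n\}$. Thus $W_{jl}=\langle\psi_j,\psi_l\rangle$. The letter $U$ denotes a subspace of dimension at most $k$, and $r_U(j)=\mathrm{dist}^2(\psi_j,U)$.

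Let $\tau(X)$ be the sum of all but the $k$ largest eigenvalues of $X$. For $\eta>0$, put

$$\Lambda_n(\eta)=\max_{\|v\|=1}\frac{v^\top Kv/n}{\eta+\tau(W\odot vv^\top)}. \tag{5}$$

The next proposition combines the Eckart–Young theorem with the Birman–Schwinger argument from spectral theory (see [12]).

**Proposition 2.** *For every $v\in\mathbb R^n$ and all $\eta,\lambda>0$,*

$$\min_Hv^\top L_Hv=\tau(W\odot vv^\top)=\min_U\sum_jv_j^2\,r_U(j), \tag{6}$$

$$\lambda_*\ge\lambda\iff n\rho\,\Lambda_n(\rho\lambda)\ge1, \tag{7}$$

$$\Lambda_n(\eta)=\max_U\max_{\|g\|=1}\frac1n\sum_j\frac{\langle g,\phi_j\rangle^2}{\eta+r_U(j)}. \tag{8}$$

*Proof.* Set $Y_{ji}=v_j\psi_j(i)/\sqrt n$, so that $YY^\top=W\odot vv^\top$. With $\Pi_U$ the orthogonal projector onto $U$,

$$v^\top L_Hv=\|(I-HH^\top)Y\|_F^2,\qquad \sum_jv_j^2r_U(j)=\|Y(I-\Pi_U)\|_F^2.$$

Both minima in Eq. (6) thus equal the squared error of the best rank-$k$ approximation of $Y$. Eq. (7) follows by rearranging $v^\top Kv-\tau(W\odot vv^\top)/\rho\ge\lambda$.

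For a positive diagonal matrix $Q$,

$$\max_{v\ne0}\frac{v^\top Kv}{v^\top Qv}=\|Q^{-1/2}KQ^{-1/2}\|=\max_{\|g\|=1}\sum_j\frac{\langle g,\phi_j\rangle^2}{Q_{jj}}. \tag{9}$$

Taking $Q_{jj}=\eta+r_U(j)$ and maximizing over $U$ proves Eq. (8). ∎

Without localization, $W$ has rank one. Eq. (6) then gives $\lambda_*=\|K\|$ for every $\rho$, so the global model cannot collapse.

### 3.3 A computable bound

To control Eq. (8), we must limit how many neighborhoods can lie near one subspace. It is classical that a $k$-dimensional subspace contains at most $2^k$ zero-one vectors. We obtain an approximate form of this fact from the volume sampling bound of Dereziński and Warmuth [14] (see also [15]), whose short proof we include.

**Proposition 3.** *Let $\psi_x(z)\in\{0,1\}$ be jointly measurable, with $z$ in a probability space, and let $\nu$ be a finite measure on the indices $x$. Put $r_U(x)=\mathrm{dist}^2(\psi_x,U)$ in $L^2$. If $f:[0,\infty)\to[0,\infty)$ is continuous, convex and nonincreasing, then*

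$$\int f(r_U(x))\,d\nu(x)\le2^k\sup_y\int f\Big(\frac{\|\psi_x-\psi_y\|^2}{4(k+1)}\Big)d\nu(x).$$

*Proof.* The right side increases with $k$, so assume that $U$ has an orthonormal basis $u_1,\dots,u_k$. We use the Cauchy–Binet formula in integral form: for $q$ functions $f_a$, the integral of $\det(f_a(z_b))^2$ is $q!$ times their Gram determinant.

Draw $z_1,\dots,z_k$ with density $\det(u_a(z_b))^2/k!$. Let $\hat\psi_x\in U$ interpolate $\psi_x$ at these points, and put $\epsilon_x=\|\psi_x-\hat\psi_x\|^2$. The determinant of $u_1,\dots,u_k,\psi_x$ at $z_1,\dots,z_{k+1}$ equals

$$\det(u_a(z_b))_{a,b\le k}\cdot(\psi_x-\hat\psi_x)(z_{k+1}).$$

These $k+1$ functions have Gram determinant $r_U(x)$. Squaring and integrating gives $\mathbb E\,\epsilon_x\le(k+1)r_U(x)$. By Jensen's inequality, some choice of the points satisfies

$$\int f(r_U(x))\,d\nu\le\int f\big(\epsilon_x/(k+1)\big)\,d\nu.$$

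Group the indices by $(\psi_x(z_1),\dots,\psi_x(z_k))$. There are at most $2^k$ groups, and each has a common interpolant. Given $\xi>0$, choose in each group an index $y$ whose error is within $\xi$ of the infimum over that group. Then $\|\psi_x-\psi_y\|^2\le4(\epsilon_x+\xi)$ throughout the group. Sum over the groups and let $\xi\downarrow0$. ∎

Now put $\delta_{jl}=|\Omega^{(j)}\triangle\Omega^{(l)}|/n=\|\psi_j-\psi_l\|^2$ and $c_k=4(k+1)2^k$. Define

$$\ell(\rho)=\max_j\lambda_{\max}\big(K-\rho^{-1}\mathrm{diag}(\delta_{j1},\dots,\delta_{jn})\big).$$

Given $K$, this quantity requires $n$ eigenvalue computations and does not involve $k$.

**Theorem 1.** *For every dataset and every minimizer $(H,\beta,J)$, with $\ell$ computed from $K_\beta$,*

$$\ell(\rho)\le\|J\|_F\le2^k\sqrt R\;\ell(c_k\rho).$$

*Proof.* Taking $U=\mathrm{span}(\psi_j)$ in Eq. (6) gives $\ell(\rho)\le\lambda_*$. Conversely, Eqs. (7) and (8) provide $U$ and $g$ for which the first inequality below holds, and Proposition 3 provides $j$ for the second:

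$$1\le\sum_l\frac{\langle g,\phi_l\rangle^2}{\lambda_*+r_U(l)/\rho}\le\sum_l\frac{\langle g,\phi_l\rangle^2}{2^{-k}\lambda_*+\delta_{jl}/(c_k\rho)}.$$

By Eq. (9), $\ell(c_k\rho)\ge2^{-k}\lambda_*$. Now apply Eq. (3). ∎

## 4 Collapse Threshold

In this section we locate the transition exactly for random samples. The proofs are in Appendices A and B.

Let $x_1,\dots,x_n$ be independent with law $\mu$ on a standard Borel space $\mathcal X$. Let $(K_p)_{jl}=\kappa_p(x_j,x_l)$, where $\kappa_p$ has a measurable unit-norm feature map $\varphi_p$ into a separable Hilbert space. The law, the kernels, $k$ and $\zeta$ are fixed as $n\to\infty$. "With high probability" means with probability tending to one.

Define

$$\Omega_x=\Big\{z:\tfrac1m\textstyle\sum_p\kappa_p(x,z)\ge\zeta\Big\},\quad w(x,y)=\mu(\Omega_x\cap\Omega_y),\quad\delta(x,y)=\mu(\Omega_x\triangle\Omega_y).$$

Let $\psi_x\in L^2(\mu)$ be the indicator of $\Omega_x$, and let $X,X'$ be independent with law $\mu$. Put $\mathcal M_{pq}=\mathbb E[(w\kappa_p\kappa_q)(X,X')]$. We assume that $\beta^\top\mathcal M\beta$ has a unique minimizer $\beta^*$ on the simplex. This is automatic if $m=1$ or $\mathcal M\succ0$.

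With $\phi=(\sqrt{\beta^*_p}\,\varphi_p)_{p\le m}$ and the convention $0/0=0$, set

$$\Lambda=\sup_{U\subseteq L^2(\mu)}\ \sup_{\|g\|=1}\mathbb E\,\frac{\langle g,\phi(X)\rangle^2}{\mathrm{dist}^2(\psi_X,U)},\qquad \Gamma=\sup_{y\in\mathcal X}\ \sup_{\|g\|=1}\mathbb E\,\frac{\langle g,\phi(X)\rangle^2}{\delta(X,y)}. \tag{10}$$

As before, $\dim U\le k$. Both numbers lie in $(0,\infty]$.

**Theorem 2.** *We have $\Gamma\le\Lambda\le c_k\Gamma$. For any sequence $\rho=\rho_n$ and any minimizers, $\beta\to\beta^*$ in probability, and the following hold.*

1. *If $\Lambda<\infty$ and $\limsup n\rho\le1/\Lambda$, then $\|J\|_F/n\to0$ in probability.*
2. *If $\liminf n\rho>1/\Lambda$, there is $c>0$ such that $\|J\|_F\ge cn$ with high probability.*
3. *Suppose that $n\rho\to\infty$, and that the integral operator with kernel $w\sum_p\beta_p^*\kappa_p$ has a gap after its $k$-th eigenvalue. Then $\|HH^\top-H_0H_0^\top\|_F\to0$ in probability, where $H_0$ consists of the $k$ leading eigenvectors of $W\odot K_{\beta^*}$.*

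The norm $\|K_\beta\|_F$ has order $n$, and Eqs. (2) and (4) give $\|J-K_\beta\|_F^2\le\|K_\beta\|_F^2-\|J\|_F^2$. So the relative distance $\|J-K_\beta\|_F/\|K_\beta\|_F$ tends to one at or below the threshold, and stays away from one above it. Since $\Gamma$ does not involve $k$, whether the threshold is positive does not depend on the number of clusters.

The collapse is much stronger when the neighborhoods have dimension greater than one, in the following sense.

**Condition (D).** There are $a_0,A>0$ and $\alpha>1$ such that, for all $x\in\mathcal X$ and $u>0$,

$$\mu(\Omega_x)\ge a_0,\qquad\mu\{y:\delta(x,y)\le u\}\le Au^\alpha.$$

**Theorem 3.** *Assume (D), and put $b=(\alpha-1)/(2\alpha)$. Then $\Lambda<\infty$. For every $0<\gamma<1/\Lambda$ there is a constant $C$ such that, with high probability, every minimizer for every $\rho\le\gamma/n$ has a set $T$ of at most $C$ samples with the following properties.*

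1. *$1\le\|J\|_F\le C$ and $\sum_{j\notin T}J_{jj}\le Cn^{-b}$.*
2. *Some unit vector $y$ supported on $T$ satisfies $\|(I-HH^\top)y\|^2\le Cn^{-b}$.*

*Moreover, for every $\varepsilon>0$ there is $\gamma_0\in(0,\gamma]$ such that, with high probability, the following also holds whenever $\rho\le\gamma_0/n$.*

3. *The rows of $H$ outside $T$ have total squared norm at most $\varepsilon$. Every optimal $k$-means partition of the rows of $H$ places all samples outside $T$ in one cluster.*

Thus an arbitrarily small relative change of $\rho$ across $1/(n\Lambda)$ takes $\|J\|_F$ from order $n$ to order one.

## 5 Examples

This section applies the theorems to three models. The first two use a centered, normalized kernel with $\zeta=0$, which is within the range recommended in [1].

### 5.1 The sphere

Let $\mu$ be uniform on the unit sphere of $\mathbb R^d$, with the single kernel $\kappa(x,y)=\langle x,y\rangle$. The neighborhoods are hemispheres, and $\delta(x,y)=\angle(x,y)/\pi$. Hence (D) holds with $\alpha=d-1$ when $d\ge3$.

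**Proposition 4.** *For fixed $k$, the critical value satisfies $1/\Lambda=(1+o(1))\,d/4$ as $d\to\infty$.*

*Proof.* Write $\psi_x=(1+s_x)/2$, where $s_x=\mathrm{sign}\langle x,\cdot\rangle$. Taking $U$ to be the constants gives $\Lambda\ge4/d$.

For the upper bound, enlarge any $U$ to $\mathbb R1\oplus U'$ with $U'\perp1$ and $\dim U'\le k$. The squared distance decreases to $r=(1-q)/4$, where $q(x)=\|\Pi_{U'}s_x\|^2\le1$. Since $|\langle s_x,s_y\rangle|=\frac2\pi|\arcsin\langle x,y\rangle|\le|\langle x,y\rangle|$,

$$\mathbb E\,q\le\sqrt k\,\big(\mathbb E\langle s_X,s_{X'}\rangle^2\big)^{1/2}\le\sqrt{k/d}.$$

Apply Proposition 3 in dimension $k+1$ with $f(t)=(\xi+t)^{-3}$, and let $\xi\downarrow0$. This bounds $\mathbb E\,r^{-3}$ by a constant depending on $k$ times $\mathbb E\,\angle(X,y)^{-3}$. For $d\ge5$, the latter is at most $\int_0^\pi\sin^{d-5}\big/\int_0^\pi\sin^{d-2}$, which is bounded in $d$.

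Finally, $1/r=4+q/r$ and $\mathbb E\langle g,X\rangle^6\le15/d^3$. Hölder's inequality gives

$$\mathbb E\frac{\langle g,X\rangle^2}{r}\le\frac4d+\frac{15^{1/3}}d\,(\mathbb E\,q)^{1/3}(\mathbb E\,r^{-3})^{1/3}=\frac{4+o(1)}d,$$

uniformly in $U$ and $g$. ∎

### 5.2 The circle

For $d=2$, the inequalities in (D) hold with $\alpha=1$. However, $\Gamma=\infty$, because the integral in Eq. (10) diverges logarithmically for $g=y$. So Theorem 3 cannot be extended to $\alpha=1$.

Collapse still occurs at a smaller scale. Take $n\equiv2\pmod4$ equally spaced points. Then $\delta_{jl}=2t_{jl}/n$, where $t_{jl}$ is the cyclic distance between the indices. Put $\gamma=n\rho$. By Eq. (9), $\ell(\rho)\ge\lambda$ exactly when the $2\times2$ matrix

$$\sum_l\frac{x_lx_l^\top}{\lambda+2t_{jl}/\gamma}$$

has norm at least one. Comparison with an integral shows that its trace is $\gamma\ln(1+n/(\gamma\lambda))+\mathcal O(1/\lambda)$. Its quadratic form in the direction orthogonal to $x_j$ is $\mathcal O(\gamma)$.

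Now take $\rho=a/(n\ln n)$. If $a<1$, then $\ell(\rho)=\mathcal O(1)$. If $a>1$, then $\ell(\rho)=n^{1-1/a+o(1)}$. Since $R=k+2\gamma$, Theorem 1 gives

$$\|J\|_F=\mathcal O(1)\ \text{ for }a<1/c_k,\qquad\|J\|_F\ge n^{1-1/a-o(1)}\ \text{ for }a>1.$$

### 5.3 Separated clusters with Gaussian kernels

Let $d\ge2$ and $0<\zeta<1$, and use Gaussian kernels with distinct bandwidths. The neighborhoods are then balls $B_x$ of a common radius $r_0$. Let $O\subset\mathbb R^d$ be a finite union of bounded connected open sets, each of diameter greater than $2r_0$. Let $\mu$ have a density on $O$ bounded above and away from zero, and put $\mathcal X=\overline O$.

**Proposition 5.** *In this model, $\mathcal M\succ0$ and (D) holds with $\alpha=d$.*

*Proof.* Compactness gives $\inf_x\mu(\Omega_x)>0$, so $w>0$ near the diagonal. Distinct Gaussians are linearly independent there, which gives $\mathcal M\succ0$.

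It remains to prove $\delta(x,y)\ge c\|x-y\|$ for some $c>0$. Otherwise there are $x_n\to x$ and $y_n\to y$ with $\delta(x_n,y_n)/\|x_n-y_n\|\to0$. By connectedness and the diameter condition, $O\cap\partial B_x$ is a nonempty open piece of a sphere.

If $x\ne y$, this piece contains a point outside $\partial B_y$. Hence $\delta(x,y)>0$, which contradicts the continuity of $\delta$.

If $x=y$, pass to a subsequence along which $(y_n-x_n)/\|y_n-x_n\|\to e$. For every $\chi\in C_c^\infty(O)$,

$$0=\lim_n\frac{\int_{B_{y_n}}\chi-\int_{B_{x_n}}\chi}{\|y_n-x_n\|}=\int_{\partial B_x}\chi(z)\,\frac{\langle e,z-x\rangle}{r_0}\,dS(z).$$

Thus an open piece of the sphere lies in a hyperplane, which is impossible. ∎

Theorem 3 therefore applies however far apart the components of $O$ are.

## 6 Discussion and Future Work

Under (D) and an eigengap, only the window $\rho\asymp1/n$ remains in which the neighborhood kernel could improve the limiting embedding. Below this window the partition is trivial, and above it the embedding is that of a fixed local kernel. The role of the integral in Eq. (10) resembles the condensation criterion in Kingman's selection–mutation model [13]. The logarithm on the circle parallels weakly coupled bound states in the plane [12].

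Three limits of scope should be noted.

- Our results concern the objective in Eq. (2). The update printed in [1, Eq. (22)] uses $D(I-HH^\top)D$ in place of $L_H$. These matrices differ in general, so we make no claim about experiments run with that update.
- Theorems 2 and 3 assume fixed kernel functions. Empirically centered and renormalized kernels are covered by Theorem 1.
- The statement about labels concerns $k$-means on the rows of $H$, as described in [1]. It does not cover variants that normalize the rows first.

It remains open which distributions are clustered more accurately inside the critical window than above it. The exact constant on the circle is also open.

## 7 Conclusion

Learning a neighborhood kernel under a local alignment loss produces a phase transition at $n\rho=1/\Lambda$. The constant measures how closely a $k$-dimensional subspace can approach the indicators of the sample neighborhoods. Below the threshold and in dimension greater than one, the optimal kernel retains only a bounded number of samples.

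## Appendix A: Proof of Theorem 2

Let $\Lambda(\eta)$ be defined as $\Lambda$ in Eq. (10), with $\eta>0$ added to the denominator. By monotone convergence, $\Lambda(\eta)\uparrow\Lambda$ as $\eta\downarrow0$. The squared distances are at most one, so $\Lambda(\eta)\le\Lambda/(1+\eta)$.

Taking $U=\mathrm{span}(\psi_y)$ gives $\Gamma\le\Lambda$. Proposition 3 with $f(t)=1/(\eta+t)$ and $d\nu=\langle g,\phi\rangle^2d\mu$ gives $\Lambda(\eta)\le c_k\Gamma$.

**i) Convergence of the weights.** Let $\tilde W_{jl}=w(x_j,x_l)$ and $\epsilon_n=\max_{j,l}|W_{jl}-\tilde W_{jl}|$. Conditioning on $x_j,x_l$ and using Hoeffding's inequality with a union bound gives $\epsilon_n\to0$ in probability. The law of large numbers for U-statistics then gives $M/n^2\to\mathcal M$.

For every $\rho$, every minimizer satisfies

$$\beta^\top M\beta\le F(H,\beta^*,K_{\beta^*})\le\beta^{*\top}M\beta^*+n.$$

By compactness of the simplex and uniqueness of $\beta^*$, we get $\beta\to\beta^*$ in probability, uniformly over $\rho$ and over minimizers.

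**ii) Convergence of $\Lambda_n$.** We claim that, with the same uniformity,

$$\Lambda_n(\eta)\to\Lambda(\eta)\quad\text{in probability for each }\eta>0. \tag{11}$$

Define $\tilde\Lambda_n$ by Eq. (5) with $\tilde W$ and $K_{\beta^*}$. For unit $v$, the matrix $(W-\tilde W)\odot vv^\top$ has operator norm and absolute trace at most $\epsilon_n$. The two values of $\tau$ thus differ by at most $(k+1)\epsilon_n$, and

$$|\Lambda_n(\eta)-\tilde\Lambda_n(\eta)|\le\|\beta-\beta^*\|_1/\eta+(k+1)\epsilon_n/\eta^2.$$

The Eckart–Young theorem in $L^2(\mu)$ and Eq. (9) give

$$\tilde\Lambda_n(\eta)=\sup_{U,\,\|g\|=1}\frac1n\sum_j\frac{\langle g,\phi(x_j)\rangle^2}{\eta+\|\psi_{x_j}\|^2-\langle\Pi_U,\psi_{x_j}^{\otimes2}\rangle}.$$

Approximate $1/(\eta+t)$ uniformly on $[0,1]$ by a polynomial. The summand becomes a fixed finite linear combination of terms

$$\big\langle g^{\otimes2}\otimes\Pi_U^{\otimes q},\ \|\psi_x\|^{2a}\,\phi(x)^{\otimes2}\otimes\psi_x^{\otimes2q}\big\rangle.$$

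The first tensor has norm at most $k^{q/2}$. The second is bounded and does not depend on $U$ or $g$. The law of large numbers in Hilbert space therefore gives convergence uniformly in $U$ and $g$. This proves Eq. (11).

**iii) The two sides of the threshold.** For part 1, fix $\eta>0$ and put $\gamma=(1+\eta/2)/\Lambda$. Eventually $\rho\le\gamma/n$, and with high probability $\gamma\Lambda_n(\eta)<1$. Eq. (7) and monotonicity in $\rho$ give $\lambda_*<\eta n/\gamma\le\eta\Lambda n$. By Eq. (3), $\|J\|_F^2\le\eta\Lambda n^2$. Since $\eta$ is arbitrary, part 1 follows.

For part 2, choose $1/\Lambda<\gamma<\liminf n\rho$, and then $\eta$ with $\gamma\Lambda(\eta)>1$. The same equations give $\|J\|_F\ge\lambda_*\ge\eta n/\gamma$ with high probability.

**iv) Large $n\rho$.** By Eq. (1), $H$ spans a leading $k$-dimensional eigenspace of $W\odot J$. The map $Z\mapsto W\odot Z=\frac1n\sum_iA^{(i)}ZA^{(i)}$ does not increase the operator norm. So Proposition 1 gives

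$$\|W\odot(J-K_{\beta^*})\|\le1/\rho+n\|\beta-\beta^*\|_1=o_P(n).$$

The matrix $(W\odot K_{\beta^*})/n$ is within $\epsilon_n$ in norm of $(\tilde W\odot K_{\beta^*})/n$. The nonzero eigenvalues of the latter are those of the empirical second-moment operator of $\psi_X\otimes\phi(X)$, and they converge to those of the stated integral operator. Hence $W\odot K_{\beta^*}$ has a gap of order $n$.

The Davis–Kahan theorem [16] states that a symmetric perturbation of norm $e$, applied to a symmetric matrix with gap $G$ after its $k$-th eigenvalue, moves the leading rank-$k$ projector by at most $2\sqrt{2k}\,e/G$ in Frobenius norm. Part 3 follows. ∎

## Appendix B: Proof of Theorem 3

Condition (D) gives $\Gamma\le1+A/(\alpha-1)$, so $\Lambda<\infty$. Below, $C$ denotes constants independent of $n$, $\rho$ and the minimizer. Put $u_n=n^{b-1}$ and $P=HH^\top$.

**i) Few neighborhoods lie near any subspace.** Let $N_U(u)=\#\{l:r_U(l)\le u\}$. Proposition 3 with $f(t)=(2-t/u)_+$ gives

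$$N_U(u)\le2^{k+1}\max_j\#\{l:\delta_{jl}\le8(k+1)u\}.$$

Given $x_j$ and $x_l$, the count $n\delta_{jl}$ dominates a binomial variable with parameters $n-2$ and $\delta(x_j,x_l)$. By Chernoff's inequality, $\delta_{jl}\ge\delta(x_j,x_l)/4$ for all pairs with $\delta(x_j,x_l)\ge u_n$, except with probability at most $n^2e^{-(n-2)u_n/8}\to0$. On this event, for $u\ge u_n$,

$$N_U(u)\le2^{k+1}\big(1+\max_jZ_j(u)\big),\qquad Z_j(u)=\#\{l\ne j:\delta(x_j,x_l)\le32(k+1)u\}.$$

Given $x_j$, the variable $Z_j(u)$ is binomial with mean at most $Cnu^\alpha$. At $u=u_n$, this bound is $Cn^{-(\alpha-1)/2}$. A binomial variable $Z$ satisfies $\Pr(Z\ge q)\le(\mathbb EZ)^q$, which here is $o(1/n)$ for a fixed integer $q>2/(\alpha-1)$. At the $\mathcal O(\ln n)$ scales $u=2^iu_n\le2$, use $\Pr(Z\ge t)\le2^{-t}$ for $t\ge6\mathbb EZ$.

A union bound shows that, with high probability and for all $U$,

$$N_U(u_n)\le C,\qquad N_U(u)\le C(nu^\alpha+\ln n)\quad(u\ge u_n). \tag{12}$$

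Summing over dyadic scales gives, for all $0<\theta\le1$,

$$\frac1n\sum_{l:\,u_n<r_U(l)\le\theta}\frac1{r_U(l)}\le C\big(\theta^{\alpha-1}+n^{-b}\ln n\big). \tag{13}$$

**ii) The kernel is bounded.** Fix $\gamma'\in(\gamma,1/\Lambda)$. Split the sum in Eq. (8) into the ranges $r_U\le u_n$, $u_n<r_U\le\theta$ and $r_U>\theta$. In the last range, $1/r_U\le(1+\theta)/(\theta^2+r_U)$. Eqs. (12) and (13) give, for any $\lambda_0>0$,

$$\Lambda_n(\gamma'\lambda_0/n)\le\frac{C}{\gamma'\lambda_0}+C\big(\theta^{\alpha-1}+n^{-b}\ln n\big)+(1+\theta)\Lambda_n(\theta^2).$$

Choose $\theta$ small and $\lambda_0$ large. By Eq. (11), the right side is then below $1/\gamma'$ with high probability. By Eqs. (5) and (6),

$$K_\beta\preceq\lambda_0I+(n/\gamma')L_{H'}\quad\text{for every }H'. \tag{14}$$

In particular, $\lambda_*\le\lambda_0$. With high probability we also have $D\succeq(a_0/2)I$, so $R\le k+2\gamma/a_0$. Eq. (3) gives $1\le\|J\|_F\le C$. The rest of the proof is deterministic on the events obtained so far.

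**iii) The kernel condenses.** Write $J=\sum_s\lambda_sv_sv_s^\top$, with at most $R$ orthonormal vectors $v_s$ and $0<\lambda_s\le\lambda_0$. Each $v=v_s$ is an eigenvector of $K_\beta-L_H/\rho$ with positive eigenvalue. By Eq. (14),

$$v^\top L_Hv/\rho\le v^\top K_\beta v\le\lambda_0+(\gamma/\gamma')\,v^\top L_Hv/\rho.$$

Therefore

$$v^\top L_Hv\le C\rho. \tag{15}$$

By Eq. (6), there is a subspace $U_s$ with $\sum_lv_l^2\,r_{U_s}(l)\le C\rho$. Define $T=\bigcup_s\{l:r_{U_s}(l)\le u_n\}$. Eq. (12) gives $|T|\le C$. The definition of $T$ gives the first bound below, and the Cauchy–Schwarz inequality with Eq. (13) at $\theta=1$ gives the second:

$$\sum_{l\notin T}v_l^2\le\frac{C\rho}{u_n}\le Cn^{-b},\qquad\Big(\sum_{l\notin T}|v_l|\Big)^2\le Cn\rho. \tag{16}$$

The first bound completes part 1.

For part 2, let $v_T$ be the restriction of one such $v$ to $T$. By Eqs. (15) and (16), for large $n$,

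$$\frac1n\sum_i\|(I-P)A^{(i)}v_T\|^2=v_T^\top L_Hv_T\le Cn^{-b},\qquad\frac1n\sum_i\|A^{(i)}v_T\|^2=v_T^\top Dv_T\ge\frac{a_0}4.$$

So $y=A^{(i)}v_T/\|A^{(i)}v_T\|$ has the required property for some $i$.

**iv) The whole embedding condenses.** If part 3 failed for every $\gamma_0$, there would be a sequence of counterexamples satisfying the bounds above, with $n\to\infty$ and $n\rho\to0$. It suffices to show that both assertions of part 3 eventually hold along any such sequence.

We first show that $\sum_{l\notin T}P_{ll}\to0$. Suppose instead that this sum stays above some $\varepsilon'>0$ along a subsequence. After relabeling and passing to a further subsequence, we may assume that:

- the set $T$ and the rank of $J$ are fixed;
- the set $\mathcal B$ of restrictions of the matrices $A^{(i)}$ to $T$ is fixed;
- $\lambda_s\to\lambda_s^\circ$ and $(v_s)_T\to v_s^\circ$ for each $s$.

Extend $v_s^\circ$ by zero and put $J^\circ=\sum_s\lambda_s^\circ v_s^\circ v_s^{\circ\top}$. By Eq. (16), $\|v_s-v_s^\circ\|_1\to0$. The entries of $K_\beta$ are at most one in absolute value, so

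$$\langle J-J^\circ,K_\beta\rangle\to0,\qquad\|J\|_F\to\|J^\circ\|_F. \tag{17}$$

Let $V=\mathrm{span}\{Bv_s^\circ:B\in\mathcal B,\ s\ge1\}$, a fixed subspace of $\mathbb R^T$. For every $i$, Eq. (15) gives

$$\|(I-P)A^{(i)}v_s\|^2\le n\,v_s^\top L_Hv_s\le Cn\rho\to0.$$

Thus $\|(I-P)y\|\to0$ for each $y\in V$, and $\dim V\le\liminf\sum_{l\in T}P_{ll}\le k-\varepsilon'$. Hence $\dim V\le k-1$.

Choose a coordinate vector $e_l$ with $l\notin T$, and choose $H'$ whose column space contains $V$ and $e_l$. Then $J'=J^\circ+e_le_l^\top$ satisfies $\langle J',L_{H'}\rangle=0$. By Eq. (17) and $(K_\beta)_{ll}=1$,

$$\frac2\rho\big(F(H',\beta,J')-F(H,\beta,J)\big)\le\|J'-K_\beta\|_F^2-\|J-K_\beta\|_F^2\to-1.$$

This contradicts optimality.

**v) The partition is trivial.** The rows $h_l$ of $H$ satisfy $\sum_lh_lh_l^\top=I_k$ and, by step iv), $\sum_{l\notin T}\|h_l\|^2\to0$. The optimal $k$-means cost is at most $k$. So some row outside $T$ lies within $\sqrt{k/(n-|T|)}$ of its center, and that center has norm $o(1)$. Rows are assigned to nearest centers, so every center serving a row outside $T$ has norm $o(1)$.

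Suppose that two clusters contain rows outside $T$. Merge them and give them the center $0$. The cost rises by at most $\sum_{l\notin T}\|h_l\|^2+|T|\,o(1)=o(1)$.

At most $k-1$ centers remain, so some unit vector $z$ is orthogonal to all of them. Since $\sum_l\langle z,h_l\rangle^2=1$, some row in $T$ has squared distance at least $(1-o(1))/|T|$ from every center. Giving this row its own cluster lowers the cost by at least that amount. For large $n$ the total cost has decreased, which is a contradiction. ∎
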